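\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\renewcommand{\thealgorithm}{\Alph{algorithm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{d_{KL}}
\newcommand{\TV}{d_{TV}}
\newcommand{\pre}{p_{\rm pre}}
\newcommand{\dat}{p_{\rm data}}

\title{Conditional Diffusion under Exponentially Rare Hard Constraints:\\ A Locality Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
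\maketitle

\begin{abstract}
Conditioning a pretrained diffusion model on an event of probability $\rho$ by off-policy guidance costs a factor $1/\rho$ twice: in the accuracy required of the score, and in the number of unguided trajectories. For a stress that acts on a whole time series of length $d$, this factor is exponential in $d$. We remove both factors for models whose denoisers are bounded and local. First, an inverse polynomial $L^2$ score error, measured on ordinary data, implies that the conditional law of the model is accurate for \emph{every} constraint on the quantized output, however rare. A version holds for arbitrary Borel constraints in a box. Second, for sequences, the conditional law can be sampled from polynomially many unguided trajectories, with the constraint always satisfied. The running time is polynomial for all finite-state constraints, including cumulative losses, drawdowns and barriers. Both results follow from a dimension-free estimate on Doob's $h$-transform, which needs no convexity, no weak interaction and no mixing of the conditional law. We also show that the first result fails once the denoiser may read a single global average.
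\end{abstract}

\section{Introduction}\label{sc1}

Stress testing asks a generative model for scenarios that do not occur in its training data. Examples are a year of sustained losses, or a hospital that runs near capacity on every day of a season. Guo, Tang and Xu \cite{GTX} formulate this task as conditioning a pretrained diffusion $\{Y_t\}_{0\le t\le T}$ on a hard constraint $\{Y_T\in S\}$. The conditioned process has the extra drift $\nabla\log h$, where $h(t,y)=P(Y_T\in S\,|\,Y_t=y)$, and they learn $h$ off-policy, from unguided trajectories. Their aim is to avoid the cost $1/\rho$ of rejection sampling, where $\rho$ is the probability of the constraint.

The factor $1/\rho$ nevertheless remains in two places. The first concerns validity. The bound of \cite[Lemma 4.2]{GTX} is
\begin{equation}\label{eq:old}
\TV(\pre^S,\dat^S)\le\frac{3}{2\rho}\,\TV(\pre,\dat),
\end{equation}
so the pretrained model must be accurate to within $\rho$. The Wasserstein bound of \cite{GTX} has a similar dependence: by Jensen's inequality, the constant $K$ in their Assumption 4.5(x) is at least $\rho^{-3/2}$. The second concerns training. Among $1/(2\rho)$ unguided trajectories, with probability at least $1/2$ none ends in $S$, and the empirical martingale loss is then minimized by zero.

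Neither factor can be removed for general models. But the scenarios above have a special feature. Each short stretch of them is ordinary, and it is the combination of stretches that has probability $e^{-\Theta(d)}$. This paper shows that a local diffusion model handles all such combinations at polynomial cost.

\paragraph{Our work and contribution.}
We take bounded data and stop the sampler at a fixed noise level. A denoiser is \emph{exponentially local} if the influence of input coordinate $j$ on output coordinate $l$ decays exponentially in $|l-j|$. This holds for a convolutional network with clipped output, and for the exact denoiser of a regime-switching time series (Proposition \ref{prop:hmm}). Let $\varepsilon^2$ be the usual $L^2$ score error per coordinate, under the \emph{unconditional} law. Round each output coordinate to one of finitely many symbols, such as price ticks or tokens. The following statement is proved in Section \ref{sc43}.

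\begin{theorem}\label{thm:main}
Suppose that the true and the pretrained denoisers are bounded and exponentially local. There are $C,c>0$, depending only on the noise level, the rounding and the locality constants, such that the following holds for every $d$, every $\varepsilon\le1$ and every nonempty set $S$ of symbol sequences.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item We have
\[
\TV(\pre^S,\dat^S)\le Cd\,\varepsilon^{c}
\qquad\text{and}\qquad
\Big|\log\frac{\pre(S)}{\dat(S)}\Big|\le Cd\,\varepsilon^{c}.
\]
\item For $0<\eta\le1/2$, there is an algorithm whose output always lies in $S$ and is within $\eta$ of $\pre^S$ in total variation. In expectation it makes at most $(d/\eta)^C$ unguided evaluations of the model on short windows. If $S$ is recognized by an automaton with $m$ states, it uses at most $m(d/\eta)^C$ further operations in expectation.
\end{enumerate}
\end{theorem}

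The probability of $S$ appears nowhere in these bounds. We prove the following results along the way and as extensions.
\begin{itemize}[itemsep=3pt]
\item \emph{Local coverage} (Theorem \ref{thm:cov}). If an event $E$ depends on the trajectories of $k$ coordinates, then $P(E\,|\,S)\le e^{O(k/\theta)}P(E)^{1-\theta}$ for every $S$ and $0<\theta<1$. Hence local errors measured under the pretrained law remain small under the guided law. The need for such a transfer is pointed out in \cite[footnote to Assumption 4.1]{GTX}.
\item \emph{Any geometry} (Theorem \ref{thm:TV}). Part (i) has a general form that also covers images and graphs. For bounded receptive fields the bound is $Cd\,\varepsilon^{1-\theta}$ for any $\theta>0$, and the order $d\varepsilon$ cannot be improved.
\item \emph{Thin sets} (Theorem \ref{thm:density}). Without rounding, the $L^2$ score error controls $\log(\pre/\dat)$ uniformly on a box. It therefore controls the conditional law on every Borel subset of the box with positive volume.
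\item \emph{Necessity of locality} (Proposition \ref{prop:sharp}). If the denoiser may read one global average, an exponentially small score error can make the two conditional laws nearly singular.
\end{itemize}

The main difficulty is the following. Conditioning on $S$ spends an entropy of order $d$. If much of it were spent on one window, the trajectory there would be driven to states on which the network was never trained. We exclude this through the optimality of Doob's drift. The cost of steering one coordinate is quadratic in its drift, while the help it gives to the other coordinates is only linear in theirs.

Our constants grow exponentially with the receptive field and the terminal signal-to-noise ratio. The gain is in the dependence on $d$ and $\rho$, and we make no claim that the constants are practical.

\paragraph{Literature review.}
The closest work is \cite{GTX}. Other recent studies estimate $h$ or its gradient by regression \cite{Chang,Sahu,JF} or by rollouts at inference time \cite{Zhu}. They rely on samples that meet the condition or carry appreciable weight. Conditioning a general diffusion model is intractable under cryptographic assumptions \cite{Gupta}. Polynomial guarantees are known for log-concave priors with linear measurements \cite{Xun}, and for linear and certain low-rank quadratic tilts \cite{MRR}. For product measures, local constraints with small violation probabilities can be sampled in the regime of the Lov\'asz local lemma \cite{Liu}. Kim, Berg-Kirkpatrick and D'Antoni \cite{Kim} guide continuous diffusions towards regular languages with an analytic substitute for the classifier. Locality of the score is used in \cite{Gott,KG} to explain learning and generalization in high dimension. We know of no earlier guarantee, under $L^2$ score error, that is polynomial in $d$ uniformly over exponentially rare constraints.

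Several of our tools are classical. The identification of entropy with the energy of a drift is due to F\"ollmer \cite{Fol}; see also \cite{Lehec}. Bounding a local energy by comparison with a locally modified competitor is standard in the calculus of variations, and Theorem \ref{thm:cov} plays the role of Ruelle's superstability estimate \cite{Ruelle}. Our algorithm is an instance of the embedded hidden Markov construction of Neal \cite{Neal} and of product-form importance sampling \cite{Ait,KCJ}, applied across coordinates as in \cite{Beskos}. Its second moment expansion is standard \cite{KCJ}. What is new there is a bound on the terms of that expansion which holds for every constraint.

\paragraph{Organization of the paper.}
Section \ref{sc2} sets up the model. Section \ref{sc3} describes the constraints and the algorithm. Section \ref{sc4} contains the main results and their proofs. Section \ref{sc5} treats Borel constraints, the learning of the guidance, and sharpness.

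\paragraph{Notations.}
\begin{itemize}[itemsep=3pt]
\item $[d]=\{1,\dots,d\}$. The canonical process on $C([0,T];\R^d)$ is $Y=(Y^1,\dots,Y^d)$, and $\W$ is the Wiener measure.
\item For $U\subset[d]$ and a path $\omega$, the path $\omega^U$ is obtained by setting the coordinates outside $U$ to zero. The marginal of a law $Q$ on the coordinates in $U$ is $Q_U$.
\item For a process $v$, $\|v\|_Q^2=\E_Q\int_0^T|v_t|^2dt$. We omit $Q$ when it is clear.
\item $\TV(P,Q)=\sup_D|P(D)-Q(D)|$ and $\KL(Q,P)=\E_Q\log\frac{dQ}{dP}$.
\item $\Phi$ is the standard normal distribution function.
\end{itemize}

\section{Background on local diffusion models}\label{sc2}

Let the data $X$ take values in $[-1,1]^d$. The VE and VP forward processes have marginals $\alpha X+\sigma Z$, with $Z$ standard normal. Use the signal-to-noise ratio $t=\alpha^2/\sigma^2$ as time, and multiply the state by $\alpha/\sigma^2$. The exact time reversal then has the law of $tX+W_t$, with $W$ an independent Brownian motion, and it solves
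\begin{equation}\label{eq:true}
dY_t=b^\circ(t,Y)\,dt+dB_t,\qquad Y_0=0,\qquad b^\circ(t,Y)=\E[X\,|\,Y_t];
\end{equation}
see \cite{Mont}. The pretrained sampler becomes
\begin{equation}\label{eq:pre}
dY_t=b(t,Y)\,dt+dB_t,\qquad Y_0=0,
\end{equation}
where $b$ is the learned denoiser. We clip $b$ to $[-1,1]^d$, which can only reduce its error. We allow $b$ to depend on the past of $Y$, so that \eqref{eq:pre} includes Euler schemes with any number of steps. Starting from pure noise at a small ratio $t_0$ amounts to taking $b=0$ on $[0,t_0]$.

Both processes are stopped at a finite time $T$. Their laws are $P^\circ$ and $P$, and the laws of $Y_T$ are $\dat$ and $\pre$. Thus $\dat$ is the data distribution at the terminal noise level. The score error per coordinate is
\begin{equation}\label{eq:eps}
\varepsilon^2:=\frac1d\,\|b-b^\circ\|_{P^\circ}^2 .
\end{equation}
In the original variables, $d\varepsilon^2$ is the score matching error integrated with the weight $g^2$, where $g$ is the diffusion coefficient. A start at $t_0$ adds at most $t_0$ to $\varepsilon^2$.

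Call a progressively measurable drift $a$ \emph{admissible} if $|a_l|\le1$ for all $l$. The associated law, also called admissible, has density $\exp(\int a\cdot dY-\frac12\int|a|^2dt)$ with respect to $\W$. We use the following known facts.

\begin{lemma}\label{lem:ent}
Let $\nu$ be an admissible law with drift $a$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If $\nu(D)>0$ and $Q=\nu(\cdot\,|\,D)$, there is a progressively measurable $v$ such that $Y-\int v\,dt$ is a $Q$-Brownian motion and $\frac12\|v-a\|_Q^2=-\log\nu(D)$.
\item On any filtered probability space, let $Y'=\int v\,dt+B$, where $v$ is progressively measurable and $B$ is a Brownian motion of the filtration. If $Y'\in D$ almost surely, then
\[
-\log\nu(D)\le\tfrac12\|v-a(\cdot,Y')\|^2 .
\]
\item Marginals and products of admissible laws are admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite{Fol,Lehec}, the law $Q$ of $Y'$ satisfies $\KL(Q,\W)\le\frac12\|v\|^2$, and every $Q$ of finite entropy has a drift in the canonical filtration that gives equality. Subtracting $\E_Q\log\frac{d\nu}{d\W}=\E\int(a\cdot v-\frac12|a|^2)dt$ gives the same statements for $\KL(Q,\nu)$ and $\frac12\|v-a\|^2$. If $Q(D)=1$, then $\KL(Q,\nu)\ge-\log\nu(D)$, with equality for $Q=\nu(\cdot\,|\,D)$. This proves (i) and (ii). In (iii), the claim on products is clear. By the innovation theorem \cite[Theorem 7.12]{LS}, the drift of a marginal is a conditional expectation of the original drift, so it is bounded by one.
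\end{proof}

For a Markov drift and a terminal constraint, $v-a$ in (i) is the guidance $\nabla\log h$.

\begin{definition}
For $j\ne l$, the \emph{influence} $c_{lj}$ of a drift $b$ is the supremum of $|b_l(t,\omega)-b_l(t,\omega')|$ over all $t$ and all paths $\omega,\omega'$ that differ only in coordinate $j$. We set $c_{ll}=0$. The drift has
\begin{itemize}[itemsep=3pt]
\item \emph{total influence at most} $\Lambda>0$ if all row sums and column sums of $(c_{lj})$ are at most $\Lambda$;
\item \emph{range} $r$ if $c_{lj}=0$ for $|l-j|>r$.
\end{itemize}
It is \emph{exponentially local} if $c_{lj}\le\gamma e^{-|l-j|/\xi}$ for constants $\gamma,\xi>0$. In that case one can take $\Lambda=2\gamma\xi$.
\end{definition}

Exact denoisers of standard time series models are exponentially local. This is the familiar forgetting property of hidden Markov models \cite{CMR}.

\begin{proposition}\label{prop:hmm}
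Let $Z_1,\dots,Z_d$ be a finite Markov chain whose transition probabilities are all at least $\lambda>0$. Given the chain, let $X_1,\dots,X_d\in[-1,1]$ be independent, with the law of $X_l$ depending only on $Z_l$. Then the influences of $b^\circ$ satisfy $c_{lj}\le2(1-\lambda)^{|l-j|}$.
\end{proposition}

\begin{proof}
Fix $t$ and $l>j$. Given $Y_t=y$, the sequence $Z_j,\dots,Z_l$ is a Markov chain. Its kernels are proportional to $K(z,z')\varphi(z')$, where $K$ is a prior kernel and $\varphi$ does not depend on $y_j$. Each row of such a kernel dominates $\lambda\varphi/\sum\varphi$. So a change of $y_j$ moves the posterior of $Z_l$ by at most $(1-\lambda)^{l-j}$ in total variation. Finally, $b_l^\circ$ is the posterior mean of a function of $(Z_l,y_l)$ bounded by one. For $l<j$, use the backward kernels.
\end{proof}

\section{Conditional sampling by recombination}\label{sc3}

\subsection{Constraints}

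We identify $S\subset\R^d$ with the event $\{Y_T\in S\}$. We write $P^S=P(\cdot\,|\,S)$ and $P^{\circ,S}=P^\circ(\cdot\,|\,S)$. Their terminal marginals are $\pre^S$ and $\dat^S$.

\begin{definition}
An \emph{$L$-cell} is an event $A=\bigcap_{l=1}^dA_l$, where $A_l$ depends only on the path $Y^l$ and $\W(A_l)\ge e^{-L}$. An event $S$ has \emph{resolution} $L$ if it is a nonempty finite disjoint union of $L$-cells.
\end{definition}

In the main example, $\R$ is partitioned into finitely many intervals, called \emph{symbols}, each of $\mathcal N(0,T)$-probability at least $e^{-L}$. Then \emph{every} nonempty set of symbol sequences has resolution $L$. Its probability may be exponentially small in $d$.

Such a set is \emph{finite-state with $m$ states} if membership can be decided by reading the symbols from left to right with a memory that takes $m$ values. The update rule may depend on the position. For returns measured in ticks, a bound on the cumulative loss, a barrier, and a bound on the maximal drawdown each need $m=O(d)$. A rule imposed on every window of fixed length needs $m=O(1)$. The values of $m$ multiply under intersection.

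\subsection{The algorithm}

Let $b$ have range $r\ge1$. Split $[d]$ into consecutive blocks $U_1,\dots,U_n$ of length $2r$, the last possibly shorter. Let $\nu_i$ be the law of the model run on the block $U_i$ alone, with drift $\tilde b_l(t,\omega)=b_l(t,\omega^{U_i})$ for $l\in U_i$. Put $\nu=\nu_1\otimes\dots\otimes\nu_n$, and write $x_i$ for the trajectory of block $i$. Then
\begin{equation}\label{eq:factor}
\frac{dP}{d\nu}=\prod_{l=1}^d\exp\Big(\int_0^T(b_l-\tilde b_l)\,dY^l-\frac12\int_0^T(b_l^2-\tilde b_l^2)\,dt\Big)=\prod_{i=1}^{n-1}\Gamma_i(x_i,x_{i+1}).
\end{equation}
The second equality groups the factors. This is possible because the interval $[l-r,l+r]$ meets at most two consecutive blocks.

A \emph{window evaluation} is one draw from some $\nu_i$ or one evaluation of some $\Gamma_i$. For an Euler scheme the integrals in \eqref{eq:factor} are finite sums, so a window evaluation is one pass through the time steps on at most $4r$ coordinates.

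The algorithm draws $N$ trajectories for each block and combines them into $N^n$ full trajectories.

\begin{algorithm}[ht]
\caption{Conditional diffusion sampling by recombination}\label{algo}
\begin{algorithmic}
\State {\bf Input}: pretrained drift $b$ of range $r$, constraint $S$, pool size $N$.
\State Step 1. Draw independent $x_i^a\sim\nu_i$ for $i\in[n]$, $a\in[N]$. Tabulate all $\Gamma_i(x_i^a,x_{i+1}^{a'})$.
\State Step 2. For $\mathbf a\in[N]^n$, let $x^{\mathbf a}=(x_1^{a_1},\dots,x_n^{a_n})$, and define
\[
G(\mathbf a)=1(x^{\mathbf a}\in S)\prod_{i=1}^{n-1}\Gamma_i(x_i^{a_i},x_{i+1}^{a_{i+1}}),\qquad
\hat\rho=N^{-n}\sum_{\mathbf a}G(\mathbf a).
\]
\State Step 3. If $\hat\rho=0$, return to Step 1. Otherwise draw $\mathbf a$ with probability proportional to $G(\mathbf a)$.
\State {\bf Output}: the trajectory $x^{\mathbf a}$.
\end{algorithmic}
\end{algorithm}

Step 1 is off-policy and does not depend on $S$. It uses $O(dN^2)$ window evaluations, and the other steps use none. If $S$ is finite-state with $m$ states, then $G$ is the weight of a path in a layered graph. The vertices of layer $i$ are the pairs formed by $a_i$ and the memory after block $i$. Each vertex has at most $N$ successors. So the forward--backward algorithm performs Steps 2 and 3 in $O(dN^2m)$ arithmetic operations.

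\section{Theoretical results}\label{sc4}

Section \ref{sc41} proves the coverage estimate. Sections \ref{sc42} and \ref{sc43} use it to remove the two factors $1/\rho$.

\subsection{Local coverage}\label{sc41}

\begin{theorem}\label{thm:cov}
Let $b$ be admissible with total influence at most $\Lambda$, and let $S$ have resolution $L$. For $0<\theta<1$, set
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\theta):=4L+\frac{6T(1+\Lambda^2)}{\theta}.
\end{equation}
Then for every $U\subset[d]$, every event $E$ that depends only on the paths $(Y^l)_{l\in U}$, and every admissible law $\mu$ of these paths,
\begin{equation}\label{eq:cov}
P^S(E)\le e^{\kappa|U|}\,\mu(E)^{1-\theta}.
\end{equation}
\end{theorem}

No smallness of $\Lambda$ or $T$ is assumed, and $P^S$ may have correlations of arbitrarily long range.

\begin{proof}
The law $P^S$ is a mixture of laws $P(\cdot\,|\,A)$ with $A$ an $L$-cell. So we may assume that $S=A=\bigcap_lA_l$. We may also assume that $U$ is nonempty and $P(A\cap E)>0$. Let $Q=P(\cdot\,|\,A\cap E)$, and let $v$ be its drift from Lemma \ref{lem:ent}(i). Put
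\[
z_l:=\|v_l-b_l\|_Q^2,\qquad Z:=\sum_{l\in U}z_l,\qquad \vartheta:=\frac\theta2,\qquad K:=4L+2T+T\Lambda^2+\frac{T\Lambda^2}{\vartheta}.
\]
Then
\begin{equation}\label{eq:energy}
\sum_{l=1}^dz_l=-2\log P(A\cap E).
\end{equation}

\noindent{\bf Step 1.} We construct competitors. Fix $V\subset[d]$, and draw $Y$ from $Q$. Define $Y'$ by keeping $Y^l$ for $l\notin V$, and replacing each $Y^l$ with $l\in V$ by an independent Brownian path conditioned on $A_l$. By Lemma \ref{lem:ent}(i), the new path has a drift $v_l'$ with $\|v_l'\|^2\le2L$. In the filtration generated by $Y$ and the new paths, $Y'$ is a Brownian motion plus a drift $v'$, where $v'_l=v_l$ for $l\notin V$.

For $l\in V$,
\[
\|v_l'-b_l(\cdot,Y')\|^2\le(\sqrt{2L}+\sqrt T)^2\le4L+2T.
\]
For $l\notin V$, put $c_l(V)=\sum_{j\in V}c_{lj}$. Changing one coordinate at a time gives $|b_l(t,Y)-b_l(t,Y')|\le c_l(V)\le\Lambda$. Using $2\sqrt{Tz_l}\le\vartheta z_l/\Lambda+T\Lambda/\vartheta$, we get
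\[
\|v_l'-b_l(\cdot,Y')\|^2\le\big(\sqrt{z_l}+\sqrt T\,c_l(V)\big)^2\le z_l+c_l(V)\Big(\frac{\vartheta z_l}{\Lambda}+\frac{T\Lambda}{\vartheta}+T\Lambda\Big).
\]
Sum over $l$, and use $\sum_lc_l(V)\le\Lambda|V|$. By Lemma \ref{lem:ent}(ii) and \eqref{eq:energy}, every event $D$ that contains $Y'$ almost surely satisfies
\begin{equation}\label{eq:surgery}
2\log\frac{P(A\cap E)}{P(D)}\le-\sum_{j\in V}z_j+K|V|+\vartheta\sum_{j\in V}\sum_{l\notin V}\frac{c_{lj}}{\Lambda}\,z_l .
\end{equation}

\noindent{\bf Step 2.} We bound the energy outside $U$. For $j\notin U$, take $V=\{j\}$. Then $Y'\in A\cap E$, so \eqref{eq:surgery} with $D=A\cap E$ gives
\[
z_j\le K+\vartheta\sum_l\frac{c_{lj}}{\Lambda}z_l .
\]
Let $K'=K/(1-\vartheta)\le2K$, and let $w_l=(z_l-K')_+$ for all $l$. Since $K+\vartheta K'=K'$ and $\sum_lc_{lj}\le\Lambda$,
\[
w_j\le\vartheta\sum_l\frac{c_{lj}}{\Lambda}w_l\qquad(j\notin U).
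\]
Sum over $j\notin U$, and use $\sum_jc_{lj}\le\Lambda$. This gives $\sum_{j\notin U}w_j\le\vartheta(\sum_{j\notin U}w_j+Z)$. As $\vartheta\le1/2$,
\begin{equation}\label{eq:outside}
\sum_{j\notin U}w_j\le Z .
\end{equation}

\noindent{\bf Step 3.} Now take $V=U$ and $D=A$. By $z_l\le K'+w_l$ and \eqref{eq:outside}, the double sum in \eqref{eq:surgery} is at most $K'|U|+Z$. Therefore
\begin{equation}\label{eq:upper}
2\log P(E\,|\,A)\le-(1-\vartheta)Z+K'|U|\le-(1-\vartheta)Z+2K|U| .
\end{equation}
It remains to bound $Z$ from below. Under $Q$, the paths $(Y^l)_{l\in U}$ lie in $E$. The drift of $\mu$ differs from $b$ by at most $2$ in each coordinate. So Lemma \ref{lem:ent}(ii), applied to $\mu$, gives
\[
-2\log\mu(E)\le\sum_{l\in U}(\sqrt{z_l}+2\sqrt T)^2\le\frac{Z}{1-\vartheta}+\frac{4T}{\vartheta}|U| .
\]
Inserting this in \eqref{eq:upper} yields
\[
\log P(E\,|\,A)\le(1-\vartheta)^2\log\mu(E)+\Big(K+\frac{2T}{\vartheta}\Big)|U| .
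\]
Finally, $(1-\vartheta)^2\ge1-\theta$ and $K+2T/\vartheta\le\kappa$.
\end{proof}

We use the theorem in two forms.

\begin{lemma}\label{lem:forms}
In the setting of Theorem \ref{thm:cov}, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If $F$ is a function of $(Y^l)_{l\in U}$ with values in $[0,H]$, then $\E_{P^S}F\le e^{\kappa|U|}H^\theta(\E_\mu F)^{1-\theta}$.
\item With $\kappa_*:=1+6L+27T(1+\Lambda^2)$, we have $\E_\mu\big[(dP^S_U/d\mu)^2\big]\le e^{\kappa_*|U|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:cov} to $\{F>s\}$, integrate over $s\in[0,H]$, and use Jensen's inequality.

In (ii) we may assume $U\ne\emptyset$. Let $f=dP_U^S/d\mu$ and $M=e^{\kappa(1/3)|U|}$. Since $\mu(f>s)\le P^S(f>s)/s$, the bound \eqref{eq:cov} with $\theta=1/3$ gives $P^S(f>s)\le M^3s^{-2}$. Hence
\[
\E_\mu f^2=\E_{P^S}f\le\int_0^\infty\min(1,M^3s^{-2})\,ds=2M^{3/2}\le e^{\kappa_*|U|}.\qedhere
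\]
\end{proof}

\subsection{Total variation bounds}\label{sc42}

We now compare the conditional laws of the pretrained and the true model.

\begin{assump}\label{as}
~
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item The drifts $b$ and $b^\circ$ are admissible, with total influence at most $\Lambda$.
\item Let $e=b-b^\circ$. For each integer $k\ge0$ and each $l$, there is a set $N_l\subset[d]$ with $|N_l|\le k$ such that $|e_l(t,\omega)-e_l(t,\omega^{N_l})|\le\tau(k)$ for all $t,\omega$.
\end{enumerate}
\end{assump}

Part (ii) defines the locality profile $\tau$, and it involves no ordering of the coordinates. If $b_l$ and $b_l^\circ$ together read at most $k$ coordinates for each $l$, then $\tau(k)=0$. If both drifts are exponentially local, then $\tau(k)\le Ce^{-k/(2\xi)}$, with $N_l$ an interval around $l$.

The next lemma reduces the problem to the score error under the two conditional laws.

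\begin{lemma}\label{lem:compare}
Let $P$ and $P^\circ$ be any admissible laws, with drifts $b$ and $b^\circ$, and let $S$ have resolution $L$. Suppose that $\|b-b^\circ\|_Q\le\delta\sqrt d$ for both $Q=P^S$ and $Q=P^{\circ,S}$. Then, with $C_0:=1+\sqrt{2L}+2\sqrt T$,
\[
\Big|\log\frac{P(S)}{P^\circ(S)}\Big|\le C_0\,d\,\delta,\qquad \TV(P^S,P^{\circ,S})\le2C_0\,d\,\delta .
\]
\end{lemma}

\begin{proof}
Let $b+u$ be the drift of $P^S$. The event $S$ contains an $L$-cell $A$. Apply Lemma \ref{lem:ent}(ii) to independent Brownian paths conditioned on the $A_l$. This gives
\[
\|u\|_{P^S}^2=-2\log P(S)\le d\,(\sqrt{2L}+\sqrt T)^2 .
\]
Let $e=b-b^\circ$ and $\ell=\log(dP/dP^\circ)$. Under $P^S$, with $B$ its driving Brownian motion,
\[
\ell=\int_0^Te\cdot dB+\int_0^Te\cdot u\,dt+\frac12\int_0^T|e|^2dt .
\]
Since also $\|e\|\le2\sqrt{Td}$, we obtain
\[
\E_{P^S}|\ell|\le\|e\|\big(1+\|u\|+\tfrac12\|e\|\big)\le C_0\,d\,\delta .
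\]
By symmetry, the same bound holds under $P^{\circ,S}$.

Put $\lambda=\log(P(S)/P^\circ(S))$. Then $\exp(\lambda)=\E_{P^{\circ,S}}\exp(\ell)$ and $\exp(-\lambda)=\E_{P^S}\exp(-\ell)$. By Jensen's inequality, $\E_{P^{\circ,S}}\ell\le\lambda\le\E_{P^S}\ell$, which proves the first claim. Since $dP^{\circ,S}/dP^S=\exp(\lambda-\ell)$,
\[
\TV(P^S,P^{\circ,S})=\E_{P^S}\big(1-\exp(\lambda-\ell)\big)_+\le\E_{P^S}|\ell|+|\lambda| .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:TV}
Let Assumption \ref{as} hold. For $k\ge0$ and $0<\theta<1$, let $\kappa$ be given by \eqref{eq:kappa}, and put
\[
\delta:=2\sqrt T\,\tau(k)+(4T)^{\theta/2}\exp(\kappa k/2)\,\varepsilon^{1-\theta}.
\]
Then every $S$ of resolution $L$ satisfies
\begin{equation}\label{eq:TV}
\Big|\log\frac{P(S)}{P^\circ(S)}\Big|\le C_0\,d\,\delta,\qquad \TV(P^S,P^{\circ,S})\le2C_0\,d\,\delta .
\end{equation}
In particular, for $\varepsilon\le1$ both quantities are at most
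\[
\begin{cases}
C\,d\,\varepsilon^{1-\theta}&\text{if $\tau(k)=0$, with $C=C(T,\Lambda,L,k,\theta)$},\\
C\,d\,\varepsilon^{c}&\text{if $b,b^\circ$ are exponentially local, with $C,c>0$ depending on $T,L,\gamma,\xi$}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Write $\tau=\tau(k)$, and define
\[
F_l(\omega):=\int_0^T\big(|e_l(t,\omega^{N_l})|-\tau\big)_+^2\,dt .
\]
This function depends on at most $k$ coordinates, and $F_l\le\int_0^Te_l^2\,dt\le4T$. Let $Q$ be $P^S$ or $P^{\circ,S}$. Apply Lemma \ref{lem:forms}(i) to the corresponding model, with $\mu=P^\circ_{N_l}$, which is admissible by Lemma \ref{lem:ent}(iii). By concavity and \eqref{eq:eps},
\[
\sum_l\E_QF_l\le\exp(\kappa k)(4T)^\theta\sum_l\|e_l\|_{P^\circ}^{2(1-\theta)}\le\exp(\kappa k)(4T)^\theta\,d\,\varepsilon^{2(1-\theta)} .
\]
Moreover, $|e_l(t,\omega)|\le(|e_l(t,\omega^{N_l})|-\tau)_++2\tau$. Minkowski's inequality now gives $\|e\|_Q\le\delta\sqrt d$, and \eqref{eq:TV} follows from Lemma \ref{lem:compare}.

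In the exponentially local case we may assume $\varepsilon>0$. Take $\theta=1/2$ and $k=\lfloor\log(1/\varepsilon)/(2\kappa)\rfloor$. Then $\delta\le C(\varepsilon^{1/(4\kappa\xi)}+\varepsilon^{1/4})$.
\end{proof}

\begin{remark}[Comparison to the bound \eqref{eq:old}]
By Pinsker's inequality, \eqref{eq:old} is of order $\varepsilon\sqrt d/\rho$. For $\rho=e^{-\Theta(d)}$ it requires an exponentially small score error, whereas Theorem \ref{thm:TV} requires an inverse polynomial one. Dividing the first bound in \eqref{eq:TV} by $d$ gives a statement free of the dimension. The large deviation exponents $-d^{-1}\log P(S)$ of all constraints are correct to within $C_0\delta$.
\end{remark}

\subsection{Cost of sampling}\label{sc43}

\begin{theorem}\label{thm:algo}
Let $b$ be admissible, with range $r$ and total influence at most $\Lambda$. Let $S$ have resolution $L$, let $0<\eta\le1/2$, and take
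\[
N\ge n\,e^{2r\kappa_*}\eta^{-2}.
\]
Then Algorithm \ref{algo} performs Step 1 at most twice in expectation. Its output lies in $S$, and the law $\hat P$ of the output satisfies $\TV(\hat P,P^S)\le\eta$. In each round, $\hat\rho$ is an unbiased estimate of $P(S)$ with relative variance at most $2\eta^2$.
\end{theorem}

\begin{proof}
Let $f=dP^S/d\nu$. By \eqref{eq:factor},
\[
M:=\frac{\hat\rho}{P(S)}=N^{-n}\sum_{\mathbf a}f(x^{\mathbf a}).
\]
Each $x^{\mathbf a}$ has law $\nu$, so $\E M=1$.

Suppose that $\mathbf a$ and $\mathbf a'$ agree exactly on $J\subset[n]$, and put $U=\bigcup_{i\in J}U_i$. Given their common blocks, $x^{\mathbf a}$ and $x^{\mathbf a'}$ are independent. Since $\nu_U$ is admissible, Lemma \ref{lem:forms}(ii) gives
\[
\E\big[f(x^{\mathbf a})f(x^{\mathbf a'})\big]=\E_{\nu_U}\big[(dP_U^S/d\nu_U)^2\big]\le e^{2r\kappa_*|J|}.
\]
The fraction of such pairs is at most $N^{-|J|}$. Summing over $J$,
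\[
\E M^2\le\big(1+e^{2r\kappa_*}/N\big)^n\le e^{\eta^2}\le1+2\eta^2 .
\]
This is the variance bound. By Chebyshev's inequality, $M=0$ has probability at most $2\eta^2\le1/2$.

Let $\pi$ be the law of the output given the pool, and set $\pi=0$ if $M=0$. For any event $D$,
\[
P^S(D)=\E\Big[N^{-n}\sum_{\mathbf a}f(x^{\mathbf a})1(x^{\mathbf a}\in D)\Big]=\E[M\pi(D)],
\qquad
\hat P(D)=\E[\pi(D)\,|\,M>0]\ge\E[\pi(D)].
\]
Therefore $P^S(D)-\hat P(D)\le\E(M-1)_+=\frac12\E|M-1|\le\eta$.
\end{proof}

For a fixed range, $N$ stays polynomial when $L=O(\log d)$. So the symbols may form a grid of inverse polynomial mesh.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is contained in Theorem \ref{thm:TV}.

For (ii), let $b'_l(t,\omega)=b_l(t,\omega^{[l-r,l+r]\cap[d]})$, and let $P'$ be the associated law. The drift $b'$ is admissible and has range $r$. Its influences are no larger than those of $b$, and $|b_l-b_l'|\le2\gamma\xi e^{-r/\xi}$ everywhere. By Lemma \ref{lem:compare},
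\[
\TV\big(P^S,P'(\cdot\,|\,S)\big)\le4C_0\gamma\xi\sqrt T\,d\,e^{-r/\xi}.
\]
This is at most $\eta/2$ for some $r=O(\log(d/\eta))$. Run Algorithm \ref{algo} for $b'$ with accuracy $\eta/2$. By Theorem \ref{thm:algo}, a pool size $N=(d/\eta)^{O(1)}$ suffices. The operation counts were given in Section \ref{sc3}.
\end{proof}

Combining the two parts, the output always satisfies the constraint and is within $Cd\,\varepsilon^c+\eta$ of $\dat^S$ in total variation.

\section{Extensions}\label{sc5}

\subsection{Arbitrary Borel constraints}

Hard constraints may confine the output to sets that are too thin to be resolved by a grid. The next result covers them by comparing the two densities pointwise.

\begin{theorem}\label{thm:density}
Let Assumption \ref{as} hold. There is $C=C(T,\Lambda)$ such that for all $R\ge0$, $k\ge1$ and $0<s\le\min(1,T)$, and for almost every $y\in[-R,R]^d$,
\begin{equation}\label{eq:density}
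\Big|\log\frac{\pre(y)}{\dat(y)}\Big|\le\Delta:=C(1+R)^2d\Big[\sqrt s+\sqrt{1+\log(1/s)}\,\Big(\tau(k)+\big(Ce^{R^2/T}/s\big)^k\sqrt\varepsilon\Big)\Big].
\end{equation}
Consequently, $\TV(\pre^S,\dat^S)\le2\Delta$ for every Borel set $S\subset[-R,R]^d$ of positive volume.
\end{theorem}

Fix $R$, and let $\varepsilon$ be small. If $\tau(k)=0$, the choice $s=\varepsilon^{1/(4k)}$ gives $\Delta=O(d\,\varepsilon^{1/(8k)})$. For exponentially local drifts, take $s=e^{-k}$ with $k$ a small multiple of $\sqrt{\log(1/\varepsilon)}$. This gives $\Delta=O(d\,e^{-c\sqrt{\log(1/\varepsilon)}})$, so an inverse quasi-polynomial score error suffices.

\begin{proof}
Let $P_s$ and $P_s^\circ$ be the laws obtained by setting the drifts to zero after time $T-s$. Let $p_s$ and $p_s^\circ$ be their terminal densities.

\smallskip\noindent{\bf Step 1.} We compare $\pre$ with $p_s$. Let $\E^y$ denote expectation under $\W$ given $Y_T=y$. In the filtration enlarged by $Y_T$,
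\[
dY_t=\beta_t\,dt+d\tilde B_t,\qquad \beta_t=\frac{Y_T-Y_t}{T-t},
\]
where $\tilde B$ is a Brownian motion independent of $Y_T$. Given $Y_T=y$, the processes $\beta^l$ are independent, and $\beta_t^l$ is Gaussian with mean $y_l/T$ and variance at most $1/(T-t)$. By the triangle inequality, $\int_{T-s}^T|\beta_t^l|\,dt$ has sub-Gaussian norm at most $C(1+R)\sqrt s$.

For an admissible $a$, put $H_s(a)=\int_{T-s}^Ta\cdot dY-\frac12\int_{T-s}^T|a|^2dt$. Its martingale part has quadratic variation at most $sd$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:mgf}
\log\E^y\exp(\lambda H_s(a))\le C(1+R)^2d\,(1+\lambda^2s),\qquad\lambda\in\R .
\end{equation}
The same argument applies with $s=T$. Define the convex function
\[
\psi(\lambda)=\log\E^y\exp\big(H_T(b\,1_{[0,T-s]})+\lambda H_s(b)\big).
\]
By \eqref{eq:mgf} and the Cauchy--Schwarz inequality, $\psi(\lambda)\le C(1+R)^2d$ for $|\lambda|\le s^{-1/2}$. The same bound holds for $-\psi(\lambda)$, because $\E e^{H}\,\E e^{-H}\ge1$ for any $H$. Convexity gives
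\[
\sqrt s\,\big(\psi(0)-\psi(-s^{-1/2})\big)\le\psi(1)-\psi(0)\le\sqrt s\,\big(\psi(s^{-1/2})-\psi(0)\big).
\]
Since $\psi(1)-\psi(0)=\log(\pre(y)/p_s(y))$, this logarithm is at most $C(1+R)^2d\sqrt s$ in absolute value. The same holds for $\log(\dat(y)/p_s^\circ(y))$.

\smallskip\noindent{\bf Step 2.} We express $p_s(y)$ as the probability of a cell. Define
\[
A_l=\Big\{\Phi\Big(\frac{Y_T^l-Y_{T-s}^l}{\sqrt s}\Big)\le\exp\Big(-\frac{(y_l-Y^l_{T-s})^2}{2s}\Big)\Big\},\qquad A=\bigcap_lA_l .
\]
Under $P_s$ and $P_s^\circ$, the left-hand sides are independent uniform variables, independent of $Y_{T-s}$. Hence
\[
P_s(A)=(2\pi s)^{d/2}p_s(y),\qquad P_s^\circ(A)=(2\pi s)^{d/2}p_s^\circ(y).
\]
Likewise, $\W(A_l)=\sqrt{s/T}\exp(-y_l^2/(2T))$. So $A$ is an $L$-cell with $L=\frac12\log(T/s)+R^2/(2T)$.

The stopped drifts satisfy Assumption \ref{as}, and their score error is at most $\varepsilon$. Apply Theorem \ref{thm:TV} with $\theta=1/2$. Here $\exp(\kappa/2)\le Ce^{R^2/T}/s$ and $C_0\le C(1+R)\sqrt{1+\log(1/s)}$. This bounds $|\log(p_s(y)/p_s^\circ(y))|$, and together with Step 1 it proves \eqref{eq:density}. The two conditional densities on $S$ then agree within a factor $e^{2\Delta}$, which gives the last claim.
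\end{proof}

\subsection{Learning the guidance}

One purpose of guidance is to produce each sample in a single rollout. Algorithm \ref{algo} returns whole trajectories of the Doob transform, up to a small error, so its outputs can serve as training data.

\begin{corollary}
Let $b$ be admissible and exponentially local, and let $S$ have resolution $L$. Let $\mathcal U$ be a finite family of guidance drifts whose guided laws $P^u$ are absolutely continuous with respect to $P$. Suppose that $P^u=P^S$ for some $u\in\mathcal U$. For $0<\eta,\alpha\le1/2$, one can select $\hat u\in\mathcal U$ such that $\TV(P^{\hat u},P^S)\le\eta$ with probability at least $1-\alpha$. The expected number of unguided window evaluations is polynomial in $d$, $\log|\mathcal U|$, $1/\eta$ and $1/\alpha$.
\end{corollary}

\begin{proof}
Put $J=\lceil2\eta^{-2}\log(2|\mathcal U|/\alpha)\rceil$. Draw $J$ independent trajectories as in the proof of Theorem \ref{thm:main}(ii), each with accuracy $\alpha/(2J)$. Let $\hat u$ maximize their likelihood. Outside an event of probability $\alpha/2$, they can be coupled to equal independent samples of $P^S$.

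If $\TV(P^u,P^S)>\eta$, the Hellinger affinity of the two laws is at most $\sqrt{1-\eta^2}$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $P^u$ has at least the likelihood of $P^S$ with probability at most $e^{-J\eta^2/2}$. A union bound finishes the proof.
\end{proof}

\subsection{Sharpness}

We close with two examples. The first shows that the bound $Cd\,\varepsilon^{1-\theta}$ in Theorem \ref{thm:TV} is optimal up to the factor $\varepsilon^{-\theta}$. The second shows that bounded total influence does not suffice without a decaying profile $\tau$.

\begin{proposition}\label{prop:sharp}
Take $T=1$, $b^\circ=0$ and $L=\log2$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item For each $0<\varepsilon\le1$, there are a constant drift $b$ with score error $\varepsilon$ and a set $S$ of resolution $L$ such that $\TV(\pre^S,\dat^S)\ge\frac12\tanh(d\varepsilon/4)$.
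\item For even $d$, there are an admissible $b$ with total influence at most $16$ and $\varepsilon^2\le e^{-d/256}$, and a set $S$ of resolution $L$, such that $\TV(\pre^S,\dat^S)\to1$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $b_l=\varepsilon$ for all $l$, and let $S$ be the union of the positive and negative orthants. The positive orthant has conditional probability $1/2$ under $P^\circ$. Under $P$ it has conditional probability $1/(1+e^{-x})$, where $x=d\log(\Phi(\varepsilon)/\Phi(-\varepsilon))\ge d\varepsilon/2$. The difference is $\frac12\tanh(x/2)$.

(ii) Let $M=\frac2d\sum_{j\le d/2}\operatorname{sign}(Y^j_{1/2})$. Set $b_l=0$ for $l\le d/2$, and
\[
b_l(t,Y)=1(t>1/2)\min\{1,(8M-1)_+\}\qquad\text{for }l>d/2 .
\]
Each influence is at most $32/d$, and each row or column has at most $d/2$ nonzero entries. By Hoeffding's inequality, $\varepsilon^2\le\W(M>1/8)\le e^{-d/256}$.

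Let $S=\{Y_1^j>0\text{ for all }j\le d/2\}$. Under both conditional laws, the signs in $M$ are independent and positive with probability $3/4$. So $M\to1/2$ in probability. It follows that $\frac2d\sum_{l>d/2}Y_1^l$ tends in probability to $1/2$ under $P^S$, and to $0$ under $P^{\circ,S}$.
\end{proof}

Part (ii) has a consequence for model design. A network with global pooling can have a negligible score error and still fail a stress test completely. Theorem \ref{thm:TV} rules out this failure when the true and learned denoisers are local.

\begin{thebibliography}{99}\small
\bibitem{Ait} L. Aitchison. Tensor Monte Carlo: particle methods for the GPU era. \emph{NeurIPS}, 2019.
\bibitem{Beskos} A. Beskos, D. Crisan, A. Jasra, K. Kamatani, and Y. Zhou. A stable particle filter for a class of high-dimensional state-space models. \emph{Adv. Appl. Probab.}, 49, 2017.
\bibitem{CMR} O. Capp\'e, E. Moulines, and T. Ryd\'en. \emph{Inference in Hidden Markov Models}. Springer, 2005.
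\bibitem{Chang} J. Chang, C. Duan, Y. Jiao, R. Li, Y. Xu, and J. Z. Yang. Inference-time alignment for diffusion models via variationally stable Doob's matching. arXiv:2601.06514, 2026.
\bibitem{Fol} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
\bibitem{Gott} G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. T. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
\bibitem{GTX} Z. Guo, W. Tang, and R. Xu. Conditional diffusion guidance under hard constraint: a stochastic analysis approach. arXiv:2602.05533, 2026.
\bibitem{Gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{JF} S. K. Jaiswal and M. Farooque. Constrained diffusion from binary evaluations via learned Doob $h$-functions. arXiv:2611.29779, 2026.
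\bibitem{KG} M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. \emph{ICML}, 2025.
\bibitem{Kim} J. Kim, T. Berg-Kirkpatrick, and L. D'Antoni. Continuous diffusion models can obey formal syntax. arXiv:2602.12468, 2026.
\bibitem{KCJ} J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Stat. Comput.}, 32, 2022.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.
\bibitem{Liu} H. Liu, C. Wang, Y. Yin, Y. Zhang, and C. Zhou. A counting and sampling Lov\'asz local lemma. arXiv:2608.08616, 2026.
\bibitem{MRR} A. Moitra, A. Risteski, and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. Preprint, 2026.
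\bibitem{Mont} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{Neal} R. M. Neal. Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, University of Toronto, 2003.
\bibitem{Ruelle} D. Ruelle. Superstable interactions in classical statistical mechanics. \emph{Comm. Math. Phys.}, 18, 1970.
\bibitem{Sahu} S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.
\bibitem{Xun} Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. \emph{NeurIPS}, 2025.
\bibitem{Zhu} Q. Zhu, Z. Ye, H. Liu, Z. Wang, and M. Chen. Training-free adaptation of diffusion models via Doob's $h$-transform. arXiv:2602.16198, 2026.
\end{thebibliography}

\end{document}
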